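# Minimax rates in varying coefficient quantile regression with nearly proportional covariates

Claude

*Autonomous unpublished manuscript*

**Summary** The coefficient functions of the flexible varying coefficient quantile model can be estimated at the rate $n^{-2/5}$ when the design is comparable to a product measure. We determine what any estimator can achieve when, instead, the covariates agree up to a relative deviation $\delta$ and fill the resulting cone evenly. We take a fixed number of covariates, coefficient functions with bounded second derivatives and a regular error density. For every model with at least two coefficient functions and no intercept, we find the exact order, jointly in $n$ and $\delta$, of the minimax risk for the non-linear parts of these functions at interior points. The answer depends on the directed graph of the index sets. Consistency is equivalent to divergence of $n\delta^2$, $n\delta^4$ or $n\delta^6$, and some rates have irrational exponents. For the cyclic model with an odd number $D\ge3$ of covariates and $\delta=n^{-1/4}$, the rate is $n^{-(2-\cos(\pi/D))/14}$. We also treat models with a full additive intercept.

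**Keywords:** Collinearity, Concurvity, Lower bound, Minimax rate, Quantile regression, Varying coefficient models.

## 1. INTRODUCTION

Varying coefficient models go back to Hastie and Tibshirani (1993). Quantile versions with one smoothing variable were analysed by Honda (2004) and Kim (2007). Lee et al. (2012) introduced a general form in which a covariate may be a regressor in one term and a smoothing variable in another. Lee et al. (2014) studied ordinary and smooth backfitting for its quantile version and obtained the rate $n^{-2/5}$ for all choices of the index sets. Their Assumption 3.1 compares the design with the product of its marginals, and their simulations show little loss from moderate correlation. In this paper, we ask how much dependence the rate $n^{-2/5}$ can tolerate, and what replaces it beyond that point.

The closest earlier work is Jiang et al. (2010), on additive mean regression with correlations that tend to one. They observed that such a design still reveals the derivatives of the components, and they estimated the components by integration. That observation is also our starting point. Wahl (2014) gave non-asymptotic upper bounds for one component of a mean regression in terms of the angle between two function spaces. Neither work gives minimax rates under vanishing angles for models in which regressors are also smoothing variables. In these models, the integration step becomes a singular system of differential equations. We obtain matching lower and upper bounds for all the systems that arise. To our knowledge, both the classification and the resulting rates are new.

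We observe i.i.d. copies $(X^i,Y^i)$, $1\le i\le n$, of $(X,Y)$, where $Y=m_f(X)+\varepsilon$, $P(\varepsilon\le0\mid X)=\alpha$ and

$$
m_f(x)=\sum_{j=1}^D x_j\sum_{k\in I_j}f_{jk}(x_k),\qquad x\in[0,1]^D. \tag{1.1}
$$

The sets $I_j\subset\{1,\dots,D\}\setminus\{j\}$ are known and may be empty. We regard $E=\{(j,k):k\in I_j\}$ as the set of arcs of a directed graph. In (1.1) we assume $|E|\ge2$.

Fix $J=[z_0,z_1]\subset(0,1)$ and bounded weights $w_k\ge0$ that are supported in $J$ and have positive integrals. The target $f^0_{jk}$ is $f_{jk}$ minus the affine function for which

$$
\int f^0_{jk}(u)w_k(u)\,du=\int u f^0_{jk}(u)w_k(u)\,du=0. \tag{1.2}
$$

Lee et al. (2014) impose the second constraint only on some of the functions. Our lower bounds concern the distance from the affine functions, so they hold under either convention.

Section 2 describes the designs and the relevant features of the graph. Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

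## 2. COLLINEAR DESIGNS AND INDEX GRAPHS

For $0<\delta\le1/2$, let $Q_\delta$ be the following distribution. Draw $U$ uniformly on $[0,1]$, set one randomly chosen coordinate equal to $U$, and draw the others independently and uniformly on $[(1-\delta)U,U]$. One may think of inputs that all scale with the size of a firm. The density is

$$
D^{-1}(\delta\max_jx_j)^{1-D}\quad\text{on the cone } \{x\in(0,1]^D:\min_jx_j\ge(1-\delta)\max_jx_j\}. \tag{2.1}
$$

The marginal densities lie between $1/D$ and $2$, and the correlations are $1-O(\delta^2)$.

Write $\vartheta=u\,d/du$ and $\mathbf 1=(1,\dots,1)^\top$. Let $\mathbf e_j$ and $\mathbf e_{jk}$ denote the unit vectors of $\mathbb R^D$ and $\mathbb R^E$. Let $P(\theta)$ be the $D\times|E|$ matrix whose column $(j,k)$ is $\mathbf e_j+\theta\mathbf e_k$. On the axis of the cone,

$$
m_f(u\mathbf 1)=u\,\mathbf 1^\top f(u),\qquad \nabla m_f(u\mathbf 1)=P(\vartheta)f(u). \tag{2.2}
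$$

Each derivative of $m_f$ across the cone costs a factor $1/\delta$ in accuracy. The rate therefore depends on whether (2.2) can be solved for $f$, and on how stably.

Two undirected graphs decide this. The *reciprocity graph* joins $j$ and $k$ if both $(j,k)$ and $(k,j)$ are in $E$. The *layered graph* has vertices $(j,h)$ with *level* $h\in\mathbb Z$, and it joins $(j,h)$ to $(k,h+1)$ whenever $(j,k)\in E$. This is the covering construction for voltage graphs; see Gross and Tucker (1987). We say that the model is of

- **type I** if the reciprocity graph has a cycle;
- **type II** if it is not of type I but the layered graph has a cycle;
- **type III** if the layered graph is a forest.

Lemma A.2 shows that the types are exclusive, and it justifies the following definitions for type III.

Consider the paths in the layered graph that begin and end at level zero, including those with one vertex. Let $\nu\ge0$ be the highest level and $-\mu\le0$ the lowest level that they reach. Both are finite. We have $\nu=0$ exactly when no vertex of $E$ has two incoming arcs.

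If directions are ignored, each connected component of $E$ has at most one cycle, where a pair of opposite arcs counts as a cycle. Its *net length* $\ell\ge1$ is the absolute difference between the numbers of arcs that run in the two directions. Let $\mathcal Z$ be the set of complex $\lambda\ne1$ with $(-\lambda)^\ell=1$ for some cycle. If $E$ has only one cycle, remove $-1$ from $\mathcal Z$. When $\mathcal Z\neq\emptyset$, put $\sigma=\max_{\lambda\in\mathcal Z}\operatorname{Re}\lambda$.

## 3. ASYMPTOTIC THEORY

We make the following assumptions, with a fixed constant $C_0\ge1$.

**Assumption 3.1.** The distribution $P_X$ has a density with respect to $Q_\delta$ that lies between $1/C_0$ and $C_0$.

**Assumption 3.2.** The tuple $f$ belongs to the class $\mathcal F$ defined by $|f_{jk}|\le1$, $|f'_{jk}|\le1$ and $|f'_{jk}(u)-f'_{jk}(v)|\le|u-v|$ on $[0,1]$.

**Assumption 3.3.** The conditional density of $\varepsilon$ satisfies $1/C_0\le p(0|x)\le C_0$, and $|p(y|x)-p(0|x)|\le C_0|y|$ for $|y|\le1/C_0$. The constant $C_0$ is large enough to admit $N(-\Phi^{-1}(\alpha),1)$ errors.

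Neither density needs to be known or to be smooth in $x$. Define

$$
R_n=\max_{(j,k)}\ \sup_{z\in J}\ \inf_{T}\ \sup\ \mathbb E\,|T-f^0_{jk}(z)|,
$$

where $T$ ranges over all estimators and the inner supremum is over all distributions that satisfy Assumptions 3.1–3.3. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $D$, $\alpha$, $C_0$, $J$ and the weights, but not on $n$ or $\delta$. Put

$$
\eta=(n\delta^2)^{-1/2}.
$$

**Theorem 3.1.** *In model (1.1), under Assumptions 3.1–3.3, we have $R_n\asymp\min\{1,r_n\}$ for all $n\ge1$ and $0<\delta\le1/2$, where*

$$
r_n=\begin{cases}
\eta^{4/5}+\eta/\delta^{2}&\text{for type I},\\
\eta^{4/5}+\eta/\delta&\text{for type II},\\
\eta+A_n+\min\{B_n,\ \eta/\delta\}&\text{for type III},
\end{cases}
$$

$$
A_n=\begin{cases}n^{-2/5}&\text{if }\nu=0,\\
\eta^{4/5}+\min\{\eta^{4/(2\nu+3)},\ \eta\,\delta^{-1+1/(2\nu)}\}&\text{if }\nu\ge1,\end{cases}
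$$

$$
B_n=I(\mathcal Z\ne\emptyset)\,\eta^{(4-2\sigma)/7}+I(\mu\ge2)\,\eta^{4/7}(1+|\log\eta|)^{\mu-2}.
$$

*The lower bound already holds for $P_X=Q_\delta$, independent normal errors and infinitely differentiable $f\in\mathcal F$.*

The term $A_n$ is local. When $\nu\geq1$, solving (2.2) requires $\nu-1$ differentiations. Thus $\nu$ plays the role of the index of a differential-algebraic equation; see Kunkel and Mehrmann (2006).

The term $B_n$ is not local. The homogeneous system has solutions of the form $u^\lambda$ and $(\log u)^i$. Apart from effects of order $\delta^2$, these are ruled out only by their lack of smoothness at zero. When $B_n$ determines the rate, the accuracy at an interior point is set by observations at distance about $\eta^{2/7}$ from the origin.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\delta=\delta_n\to0$.*

*(a) $R_n\to0$ if and only if $n\delta^6\to\infty$ for type I, $n\delta^4\to\infty$ for type II, and $n\delta^2\to\infty$ for type III.*

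*(b) If some covariate is the argument of two coefficient functions, then $n^{2/5}R_n\to\infty$. Otherwise the model is of type III, and $R_n=O(n^{-2/5})$ if and only if $\delta\gtrsim n^{-\kappa}$. Here $\kappa=1/10$ if $\mathcal Z=\emptyset$ and $\mu\le1$, and $\kappa=1/20$ in the remaining cases.*

An additive intercept makes the classification simpler.

**Theorem 3.2.** *Add $\sum_{k=1}^Df_{0k}(x_k)$ to (1.1), with $D\ge2$ and arbitrary $E$. Include the functions $f_{0k}$ in (1.2), in $\mathcal F$ and in $R_n$. Under Assumptions 3.1–3.3, $R_n\asymp\min\{1,r_n\}$, where*

$$
r_n=\begin{cases}
n^{-2/5}+\eta&\text{if }E=\emptyset,\\
\eta^{4/5}+\eta/\delta&\text{if $E\neq\emptyset$ has no pair of opposite arcs},\\
\eta^{4/5}+\eta/\delta^2&\text{otherwise.}
\end{cases}
$$

The proofs compute a modulus of continuity. The link between moduli and minimax risks is due to Donoho and Liu (1991) and Donoho (1994). To attain the modulus, Lemma A.3 corrects a pilot estimator with minimax balancing weights, following the idea of Hirshberg and Wager (2021). It uses density weights of the type in Powell (1991). Related corrections for linear quantile regression appear in Giessing and Wang (2021) and Sun and Xia (2025). Our estimator uses the value of $\delta$, and we do not claim that backfitting attains these rates. The lower bounds apply to all estimators.

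## 4. EXAMPLES

Table 1 specializes Theorem 3.1 to one sequence of designs.

**Table 1.** Minimax rates for $\delta=n^{-1/4}$.

| Model or graph | Features | Order of $R_n$ |
|---|---|---|
| $x_1(f_{12}(x_2)+f_{13}(x_3))$ | III, $\nu=0$, $\mu=1$ | $n^{-1/4}$ |
| $x_1f_{12}(x_2)+x_2f_{21}(x_1)$ | III, $\nu=\mu=0$, $\mathcal Z=\emptyset$ | $n^{-1/4}$ |
| Two directed paths of length $\nu\ge1$ sharing only their end | III, $\mu=0$ | $n^{-1/(2\nu+3)}$ |
| Two directed paths of length $\mu\ge2$ sharing only their start | III, $\nu=0$ | $n^{-1/7}(\log n)^{\mu-2}$ |
| Directed cycle, $D\ge3$ odd | III, $\sigma=\cos(\pi/D)$ | $n^{-(2-\cos(\pi/D))/14}$ |
| Directed cycle, $D\ge4$ even | III, $\sigma=\cos(2\pi/D)$ | $n^{-(2-\cos(2\pi/D))/14}$ |
| $E=\{1,2\}\times\{3,4\}$ | II | $1$ |
| All arcs, $D\ge3$ | I | $1$ |

The directed cycle is the model $x_1f_{12}(x_2)+x_2f_{23}(x_3)+\dots+x_Df_{D1}(x_1)$. For odd $D$, least favourable functions are multiples of

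$$
f_{j,j+1}(u)=\operatorname{Re}\{(-\lambda)^ju^\lambda\},\qquad\lambda=e^{\mathrm i\pi/D},
$$

cut off near zero. With five covariates, the rate in Table 1 is $n^{-(7-\sqrt5)/56}$.

For a fixed design, Lee et al. (2014) can neglect the coefficients of the products $x_jx_k$, because these are easier to estimate than the functions. Collinearity can reverse this order. The cycle with $D=4$ contains

$$
x_1x_2-x_2x_3+x_3x_4-x_4x_1=(x_1-x_3)(x_2-x_4)=O(\delta^2).
$$

At $\delta=n^{-1/4}$ with normal errors, this function is at bounded Kullback–Leibler distance from zero. The parametric coefficients then have no uniformly consistent estimator, while the functions $f^0_{jk}$ can be estimated at the rate $n^{-1/7}$.

## APPENDIX: PROOFS OF RESULTS

Write $\|f\|$ for the $L^2(Q_\delta)$ norm of $m_f$. Let $[\phi]$ be the distance of a function $\phi$ from the affine functions in the sup-norm on $J$. The normalization (1.2) is a bounded projection, so

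$$
[f_{jk}]\le\sup_J|f^0_{jk}|\lesssim[f_{jk}].
$$

If $\phi$ vanishes at both ends of $J$, then $[\phi]\ge\sup_J|\phi|/2$. Define

$$
\omega_n=\sup\Big\{\max_{(j,k)}[f_{jk}]:f\in\mathcal F,\ \|f\|\le n^{-1/2}\Big\}.
$$

Let $\mathcal B_u=[(1-\delta)u,u]^D$, and let $N(u)^2$ be the Lebesgue average of $m_f^2$ over this box.

**Proof of Theorem 3.1:** By Lemma A.3, it suffices to show $\omega_n\asymp\min\{1,r_n\}$.

To the edge from $(j,h)$ to $(k,h+1)$ in the layered graph, attach the vector $(-\theta)^h\mathbf e_{jk}$, with the opposite sign for the opposite direction. For a path or cycle $\gamma$ from $(i,h)$ to $(i',h')$, let $c_\gamma(\theta)$ be the sum of these vectors along $\gamma$. Different edges give different monomials, so no terms cancel. By telescoping, and by summing the rows of $P$, we get

$$
P(\theta)c_\gamma(\theta)=(-\theta)^h\mathbf e_i-(-\theta)^{h'}\mathbf e_{i'},\qquad \mathbf 1^\top P(\theta)c=(1+\theta)\mathbf 1^\top c\ \text{ for all }c. \tag{A.1}
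$$

In particular, $\mathbf 1^\top c_\gamma=0$ if $h=h'$.

*Lower bound.* For each term of $r_n$, we construct a smooth $f$ in a fixed multiple of $\mathcal F$, with $\|f\|\lesssim n^{-1/2}=\delta\eta$, for which $\max[f_{jk}]$ has the order of that term truncated at one. Division by a constant then gives the bound for $\omega_n$.

We use $\|f\|^2\le\int_0^1\sup_{\mathcal B_u}m_f^2\,du$. If $\mathbf 1^\top f=0$, then (2.2) and Taylor's formula give

$$
\sup_{\mathcal B_u}|m_f|\lesssim\delta u\,|P(\vartheta)f(u)|+\delta^2u^2\sup_{\mathcal B_u}|\nabla^2m_f|. \tag{A.2}
$$

The off-diagonal entries of $\nabla^2m_f$ are $f'_{jk}(x_k)+f'_{kj}(x_j)$, and the diagonal entries are $\sum_jx_jf''_{jk}(x_k)$. Functions on absent arcs, and functions not specified below, are zero.

Let $\phi\ne0$ be smooth with support in the interior of $J$. Let $\phi_b(u)=\phi(z+(u-z)/b)$ for $0<b\le1$, where $z$ is the midpoint of $J$.

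(i) *The terms $n^{-2/5}$, $\eta$ and $\eta^{4/5}$.* A single function $b^2\phi_b$ has $\|f\|^2\lesssim b^5$. Hence $\omega_n\gtrsim n^{-2/5}$.

Placing $a\phi$ and $-a\phi$ on two arcs gives $\|f\|\lesssim a\delta$, so $\omega_n\gtrsim\min\{1,\eta\}$. Since $\omega_n\le1$, we may assume for the rest of the proof that $\eta$ is smaller than a suitable constant.

If $k$ has incoming arcs from $j$ and $l$, take $m_f=(x_j-x_l)b^2\phi_b(x_k)$. Then $\|f\|^2\lesssim\delta^2b^5$, and $b=\eta^{2/5}$ gives $\omega_n\gtrsim\eta^{4/5}$. Such a vertex exists when $\nu\ge1$. It also exists for types I and II: take a vertex of the reciprocal cycle, or a highest vertex of the layered cycle.

(ii) *Type I.* Label the vertices of a cycle in the reciprocity graph consecutively, and take

$$
m_f(x)=a\sum_i(x_{i+1}-x_{i-1})\phi(x_i),
$$

with cyclic indices. This expression vanishes when $\phi$ is replaced by an affine function. Subtracting the tangent of $\phi$ at $u$ shows that it is $O(a\delta^3)$ on $\mathcal B_u$. Take $a=\min\{1,\eta/\delta^2\}$.

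(iii) *Type II.* Let $\gamma$ be a cycle of the layered graph, shifted to non-negative levels, and put $f=a\,c_\gamma(\vartheta)\phi$. In the variable $\log u$, the operator $c_\gamma(\vartheta)$ is non-zero and has constant coefficients. It therefore cannot annihilate the compactly supported function $\phi$. By (A.1) and (A.2), $\|f\|\lesssim a\delta^2$. Take $a=\min\{1,\eta/\delta\}$.

(iv) *The term $A_n$.* By (i), only $\nu\ge2$ remains. Choose a path from level zero to level zero that stays at non-negative levels and reaches level $\nu$. Then $c=c_\gamma$ is a polynomial of degree $\nu-1$, $Pc$ is constant and $\mathbf 1^\top c=0$. The $k$th entry of $Pc$ is $\sum_lc_{kl}+\theta\sum_jc_{jk}$. Hence $\sum_jc_{jk}$ has degree at most $\nu-2$.

With a small constant $b_0$, put

$$
f=ab^{\nu-1}c(\vartheta)\phi_b,\qquad b=b_0\max\{\eta^{2/(2\nu+3)},\delta^{1/\nu}\},\qquad a=\eta b^{1/2-\nu}.
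$$

Then $\max[f_{jk}]\asymp a$, and

$$
|f'|\lesssim a/b,\qquad|f''|\lesssim a/b^2\lesssim1,\qquad\Big|\sum_jf''_{jk}\Big|\lesssim a/b,\qquad|P(\vartheta)f|\lesssim ab^{\nu-1}.
$$

Because $b\gtrsim\delta$, the Hessian on $\mathcal B_u$ is $O(a/b+\delta a/b^2)=O(a/b)$. Also, $m_f$ vanishes on $\mathcal B_u$ unless $u$ lies in an interval of length $O(b)$. Using $b^\nu\gtrsim\delta$, we obtain

$$
\|f\|\lesssim ab^{1/2}(\delta b^{\nu-1}+\delta^2/b)\lesssim a\delta b^{\nu-1/2}=\delta\eta.
$$

The number $a$ has the order of the minimum in $A_n$.

(v) *The first term of $B_n$.* Put $u_*=\eta^{2/7}$. Let $\psi$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$.

Take $\lambda\in\mathcal Z$ with real part $\sigma$. There is a vector $c\ne0$ with $P(\lambda)c=0$ and $\mathbf 1^\top c=0$. For $\lambda\ne-1$, this follows from Lemma A.2(a) and (A.1). For $\lambda=-1$, there are at least two cycles, so the kernel of $P(-1)$ has dimension at least two. Scale $c$ so that one entry is one, and put

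$$
f(u)=a\,\psi(u/u_*)\operatorname{Re}(cu^\lambda),\qquad a=\min\{u_*^{2-\sigma},\eta/\delta\}.
$$

As $\lambda\notin\{0,1\}$, the function $\operatorname{Re}u^\lambda$ is not affine on $J$. Thus $\max[f_{jk}]\asymp a$.

For $u\ge u_*$, we have $|f'|\lesssim au^{\sigma-1}$ and $|f''|\lesssim au^{\sigma-2}\le1$. The function $P(\vartheta)f$ is supported in $[u_*,2u_*]$ and is $O(au_*^\sigma)$. Since $\sigma\ge-1$, (A.2) gives

$$
\|f\|\lesssim\delta au_*^{\sigma+3/2}+\delta^2a\lesssim\delta\eta.
$$

Finally, $u_*^{2-\sigma}=\eta^{(4-2\sigma)/7}$.

(vi) *The second term of $B_n$.* Let $\mu\ge2$. Choose a path from level zero to level zero that reaches level $-\mu$. Then $c=\theta^\mu c_\gamma$ is a polynomial with $c(0)\ne0$ and $\mathbf 1^\top c=0$, and $Pc$ is $\theta^\mu$ times a constant vector. With $q=\log(1/u_*)$, put

$$
f=a\,c(\vartheta)\{\psi(u/u_*)\log^{\mu-1}(u/u_*)\},\qquad a=\min\{u_*^2,\ q^{2-\mu}\eta/\delta\}.
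$$

For $u\ge u_*$, we have $u|f'|+u^2|f''|\lesssim a(1+\log(u/u_*))^{\mu-2}$. In particular, $|f''|\lesssim a/u_*^2\le1$. The function $P(\vartheta)f$ is supported in $[u_*,2u_*]$ and is $O(a)$. Hence

$$
\|f\|\lesssim\delta au_*^{3/2}+\delta^2aq^{\mu-2}\lesssim\delta\eta.
$$

On $J$,

$$
f(u)-f(1)=a(\mu-1)q^{\mu-2}\{c(0)\log u+O(1/q)\}.
$$

Thus $\max[f_{jk}]\asymp aq^{\mu-2}$. This completes the lower bound.

*Upper bound.* Let $f\in\mathcal F$ with $\|f\|\le n^{-1/2}$. Fix a smooth signed kernel $\rho$ with support in $(0,1)$, $\int\rho=1$ and $\int v\rho(v)\,dv=0$. For $b\le1/2$ and any function $\varphi$, define

$$
T_b\varphi(u)=\int\varphi(u(1-bv))\rho(v)\,dv.
$$

This operator reproduces affine functions. Put $g=T_\delta f$. Then $g$ is smooth on $(0,1]$ and $|g''|\lesssim1$. By Lemma A.1(c), $\sup_J|f_{jk}-g_{jk}|\lesssim r_n$. It remains to bound $[g_{jk}]$.

Since $j\ne k$ in every term of (1.1), $m_g$ is obtained by applying $T_\delta$ to $m_f$ in each coordinate. Integration by parts gives

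$$
\vartheta T_\delta\varphi(u)=\delta^{-1}\int\varphi(u(1-\delta v))\,\{(1-\delta v)\rho(v)\}'\,dv.
$$

This formula can be iterated. Hence a product of $i\le3$ operators $x_j\partial_j$, applied to $m_g$ and evaluated at $u\mathbf 1$, is $O(\delta^{-i}N(u))$.

Put $G=P(\vartheta)g$ and $\tilde G=(\mathbf 1^\top g,G^\top)^\top$. Write $|\cdot|_2$ for the $L^2$ norm on $J'=[z_0/2,1]$. Lemma A.1(a) gives

$$
\int_0^1u^2|\tilde G(u)|^2du\lesssim\eta^2, \tag{A.3}
$$

$$
|g'_{jk}+g'_{kj}|_2\lesssim\eta/\delta,\qquad\Big|\sum_jg''_{jk}\Big|_2\lesssim\eta/\delta,\qquad|g''_{jk}|_2\lesssim\eta/\delta^2. \tag{A.4}
$$

The three bounds in (A.4) come from $\partial_j\partial_k$, $\partial_k^2$ and $\partial_j\partial_k^2$, respectively. The last one proves the claim for type I.

Suppose next that the reciprocity graph is a forest. Call an arc *good* if

$$
\inf_{c\in\mathbb R}|g'_{jk}-c|_2\lesssim\eta/\delta. \tag{A.5}
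$$

By the first bound in (A.4), an arc without an opposite is good, and the opposite of a good arc is good. By the second bound and Poincaré's inequality, if all but one of the arcs into $k$ are good, then so is the last. Removing the leaves of the forest one at a time shows that all arcs are good. Thus $[g_{jk}]\lesssim\eta/\delta$ for types II and III. This settles type II.

For type III, it now suffices to prove

$$
[g_{jk}]\lesssim\eta+A_n+B_n. \tag{A.6}
$$

Work in the variable $t=\log u$, so that $\vartheta=d/dt$. All convolution kernels below have compact support in $[0,\infty)$, so convolutions are well defined for $t<0$.

Take $\pi_1,H_1,\pi_2,H_2$ from Lemma A.2. Multiply the fundamental solution of $\pi_1(\vartheta)$ that vanishes for $t<0$ by a smooth cut-off. This gives a function $K$, supported in $[0,1]$, such that $\pi_1(\vartheta)K$ is the unit mass at zero minus some $\chi\in C_c^\infty(0,1)$. Its Fourier transform is $O((1+|\xi|)^{-\deg\pi_1})$. Since $\pi_1(\vartheta)g_{jk}=H_1(\vartheta)G$, we have

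$$
g_{jk}=\chi*g_{jk}+\Gamma*G,\qquad\Gamma=H_1(\vartheta)K,\qquad|\hat\Gamma(\xi)|\lesssim(1+|\xi|)^{\nu-1}. \tag{A.7}
$$

We first bound $y=\chi*\vartheta(\vartheta-1)g_{jk}$. Note that $\vartheta(\vartheta-1)=u^2d^2/du^2$. Thus $y$ and each of its $t$-derivatives are $O(e^{2t})$. By Lemma A.2(c), (A.3) and the Cauchy–Schwarz inequality,

$$
|\pi_2(\vartheta)y|=|(H_2(\vartheta)\chi)*\tilde G|\lesssim\eta e^{-3t/2}.
$$

If $\pi_2=1$, this gives $|y|\lesssim\eta$ on $J'$. Otherwise, solutions of the homogeneous equation with bounded initial values are $O(\Lambda(s))$ after time $s\ge0$, where

$$
\Lambda(s)=I(\mathcal Z\ne\emptyset)e^{\sigma s}+I(\mu\ge2)(1+s)^{\mu-2}.
$$

Apply variation of constants from $t_*=\log u_*$. For $t\ge t_*$,

$$
|y(t)|\lesssim u_*^2\Lambda(t-t_*)+\eta\int_{t_*}^t\Lambda(t-s)e^{-3s/2}ds\lesssim u_*^2\Lambda(t-t_*).
$$

Here we used $\Lambda(t-s)\le e^{s-t_*}\Lambda(t-t_*)$ and $\eta u_*^{-3/2}=u_*^2$. Hence $|y|\lesssim\eta+B_n$ on $J'$ in all cases. Since $T_b$ commutes with $\vartheta$, we get, uniformly for $b\le1/2$,

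$$
[\chi*g_{jk}]+[T_b(\chi*g_{jk})]\lesssim\eta+B_n. \tag{A.8}
$$

If $\nu=0$, then $\Gamma\in L^2$. By (A.3), $|\Gamma*G|\lesssim\eta$ on $J$, and (A.6) follows.

Let $\nu\ge1$. In the variable $t$, the operator $T_b$ is convolution with $\rho_b(s)=b^{-1}e^{-s}\rho((1-e^{-s})/b)$. The $i$th derivative of $\rho_b$ has $L^2$ norm $O(b^{-i-1/2})$. By Plancherel's identity, (A.7) and (A.3),

$$
\sup_J|T_b(\Gamma*G)|\lesssim\eta b^{1/2-\nu}.
$$

Because $T_b$ reproduces affine functions, $|g''|\lesssim1$ and (A.5) give

$$
\sup_J|g_{jk}-T_bg_{jk}|\lesssim\min\{b^2,\ b^{1/2}\eta/\delta\}.
$$

Apply $T_b$ to (A.7) and use (A.8). The better of the choices $b=\eta^{2/(2\nu+3)}/2$ and $b=\delta^{1/\nu}/2$ yields (A.6). $\square$

**Proof of Corollary 3.1:** Part (a) is immediate from Theorem 3.1. If some vertex has two incoming arcs, then $r_n\ge\eta^{4/5}=n^{-2/5}\delta^{-4/5}$. Otherwise the model is of type III with $\nu=0$.

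The conditions $\eta\lesssim n^{-2/5}$ and $\eta/\delta\lesssim n^{-2/5}$ mean $\delta\gtrsim n^{-1/10}$ and $\delta\gtrsim n^{-1/20}$, respectively. If $B_n\ne0$ and $\eta\le1$, then $B_n\ge\eta^{6/7}$. In that case, $B_n\lesssim n^{-2/5}$ forces $\delta\gtrsim n^{-1/30}$, which implies the second condition. $\square$

**Proof of Theorem 3.2:** Lemmas A.1 and A.3 cover this model, so we again bound $\omega_n$.

For the lower bounds, a single bump gives $n^{-2/5}$. If $(j,k)\in E$, then $(x_j-x_k)b^2\phi_b(x_k)$ gives $\min\{1,\eta^{4/5}\}$. The functions

$$
\phi(x_j)-\phi(x_k),\qquad\phi(x_j)-\phi(x_k)-(x_j-x_k)\phi'(x_k),
$$

$$
\phi(x_j)-\phi(x_k)-\tfrac12(x_j-x_k)\{\phi'(x_j)+\phi'(x_k)\}
$$

belong to the model in the three respective cases. On the cone they are $O(\delta)$, $O(\delta^2)$ and $O(\delta^3)$. This gives the remaining terms.

For the upper bounds, Lemma A.1(c) again reduces the problem to $g=T_\delta f$. If $E=\emptyset$, then $\partial_km_g=g'_{0k}$, so $|g'_{0k}|_2\lesssim\eta$.

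In general, put $S_k=\sum_{j\ge1}g_{jk}$. The first and third bounds in (A.4) remain valid for $j\ge1$. The second becomes $|g''_{0k}+uS_k''|_2\lesssim\eta/\delta$. Hence all second derivatives are $O(\eta/\delta^2)$ in $L^2(J')$.

If there are no opposite arcs, then $|g'_{jk}|_2\lesssim\eta/\delta$ for $j\ge1$. Therefore $[uS_k]\lesssim\eta/\delta$ and $|(g_{0k}+uS_k)''|_2\lesssim\eta/\delta$. It follows that $[g_{0k}]\lesssim\eta/\delta$. $\square$

**Lemma A.1.** *In the models of Theorems 3.1 and 3.2, the following bounds hold for $f\in\mathcal F$.*

*(a) $\int_0^1N(u)^2du\lesssim\|f\|^2$ and $N(u)^2\lesssim\|f\|^2/(\delta u)$.*

*(b) $|m_f|\lesssim\|f\|^{4/5}$ on the cone.*

*(c) $\sup_J|f_{jk}-T_\delta f_{jk}|\lesssim(\delta^{-\iota}\|f\|)^{4/5}$, where $\iota=0$ if $f_{jk}$ is the only function with argument $x_k$, and $\iota=1$ otherwise.*

**Proof:** The box $\mathcal B_u$ lies in the cone, and the density (2.1) is at least $D^{-1}(\delta u)^{1-D}$ on it. This gives the second bound in (a). For fixed $x$, the values $u$ with $x\in\mathcal B_u$ lie between $\max_jx_j$ and $(1+2\delta)\max_jx_j$. Fubini's theorem gives the first bound.

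We use the standard inequality

$$
\sup|\varphi|\lesssim\|\varphi\|_{L^2}+\|\varphi\|_{L^2}^{4/5}\|\varphi''\|_\infty^{1/5}\qquad\text{on }[0,1]. \tag{A.9}
$$

It follows by comparing $\varphi$ with its tangent on an interval of length $b\le1$, which gives the bound $b^{-1/2}\|\varphi\|_{L^2}+b^2\|\varphi''\|_\infty$. By testing against unit vectors, it also holds for functions with values in a Hilbert space.

Put $M_u(v)=m_f(u(\mathbf 1-\delta v))$ for $v\in[0,1]^D$. Applying (A.9) to $u\mapsto M_u\in L^2(dv)$ gives $N(u)\lesssim\|f\|^{4/5}$.

Let $\Pi_k$ be the orthogonal projection onto functions that are affine in $v_k$. Every term of $M_u$ is affine in all but one variable. Hence

$$
M_u=\Pi_1\cdots\Pi_DM_u+\sum_k(I-\Pi_k)M_u,\qquad(I-\Pi_k)M_u=\sum_jx_j\varphi_{jk}(v_k).
$$

Here $x_0=1$, $x_j=u(1-\delta v_j)$ for $j\ge1$, and $\varphi_{jk}=(I-\Pi_k)f_{jk}(u(1-\delta\,\cdot))$.

The first term lies in a fixed finite-dimensional space, so it is $O(N(u))$. The function $(I-\Pi_k)M_u$ is affine in the variables other than $v_k$. For any fixed values of these, its $L^2(dv_k)$ norm is therefore $O(N(u))$. Its second derivative in $v_k$ is $O((\delta u)^2)$. By (A.9) and (a),

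$$
\sup|M_u|\lesssim N(u)+N(u)^{4/5}(\delta u)^{2/5}\lesssim\|f\|^{4/5}.
$$

This proves (b).

Let $u\in J$. The Gram matrix in $L^2(dv)$ of the regressors $x_j$ that multiply the $\varphi_{jk}$ has smallest eigenvalue $\gtrsim\delta^{2\iota}$. Thus $\|\varphi_{jk}\|_{L^2}\lesssim\delta^{-\iota-1/2}\|f\|$. Since $\varphi_{jk}$ is orthogonal to affine functions, also $\|\varphi_{jk}\|_{L^2}\lesssim\|\varphi_{jk}''\|_\infty\le\delta^2$. Now (A.9) gives $\sup|\varphi_{jk}|\lesssim(\delta^{-\iota}\|f\|)^{4/5}$. Part (c) follows from

$$
f_{jk}(u)-T_\delta f_{jk}(u)=\varphi_{jk}(0)-\int\varphi_{jk}\rho.\qquad\square
$$

**Lemma A.2.** *Suppose that the layered graph is a forest.*

*(a) The model is not of type I, and $\nu$ and $\mu$ are finite. Each component of $E$ is a tree or has exactly one cycle. In the latter case, $\ell\ge1$, and the corresponding square block of $P$ has determinant $\pm\theta^s(1-(-\theta)^\ell)$ for some $s\ge0$.*

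*(b) For each arc $(j,k)$, there are a non-constant polynomial $\pi_1$ and a polynomial row $H_1$ with $H_1P=\pi_1\mathbf e_{jk}^\top$ and $\deg H_1\le\deg\pi_1+\nu-1$.*

*(c) Let $\tilde P$ be $P$ with a row of ones placed on top, and let $\pi_2(\theta)=\theta^{\max\{\mu-1,0\}}\prod_{\lambda\in\mathcal Z}(\theta-\lambda)$. For each arc, there is a polynomial row $H_2$ with $H_2\tilde P=\theta(\theta-1)\pi_2\,\mathbf e_{jk}^\top$.*

**Proof:** Vectors of Laurent polynomials correspond to finitely supported flows on the layered graph. By (A.1), $P$ is the boundary map. A forest carries no non-zero finitely supported circulation, so $P$ has full column rank over the rational functions. Thus no component of $E$ has more arcs than vertices. Each component therefore has at most one cycle, and type I is excluded.

By injectivity, $Pc_\gamma=\mathbf e_i-\mathbf e_{i'}$ leaves only finitely many possibilities for $c_\gamma$. Hence $\nu$ and $\mu$ are finite.

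For a component with a cycle, expand the determinant repeatedly along the rows of leaves. Each step contributes $\pm1$ or $\pm\theta$. The cycle that remains contributes two terms, $\pm\theta^{s_1}$ and $\pm\theta^{s_2}$, where $s_1$ and $s_2$ count its arcs in the two directions. The determinant vanishes at $\theta=-1$, which fixes their relative sign. It does not vanish identically, so $\ell=|s_1-s_2|\ge1$. This proves (a).

Delete the edge between $(j,0)$ and $(k,1)$. Its component in the layered graph splits into two trees. For either tree $S$, put

$$
H_S(\theta)=\pm\sum_{(i,h)\in S}(-\theta)^{-h}\mathbf e_i^\top,
$$

with the plus sign if $(j,0)\in S$. Only the deleted edge leaves $S$. Hence $H_SP=\mathbf e_{jk}^\top$ wherever the series converges absolutely.

One of the two trees has all its levels at least $1-\nu$. Otherwise there would be a path from level $-\nu$ through $(k,1)$ back to level $-\nu$, contrary to the definition of $\nu$. For that tree, the series converges for $|\theta|>1$ and is $O(|\theta|^{\nu-1})$ at infinity. In the same way, one of the trees has all its levels at most $\mu$. Its series converges for $0<|\theta|<1$ and is $O(|\theta|^{-\mu})$ at zero.

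If the component of $(j,k)$ in $E$ is a tree, both series are finite. Otherwise both agree with row $(j,k)$ of the inverse of the square block. In either case they are rational, and clearing denominators in the first proves (b).

The polynomials $\pi$ such that $\pi\mathbf e_{jk}^\top=H\tilde P$ for some polynomial row $H$ form an ideal. By the second series and (a), this ideal contains $\theta^\mu$ or $\theta^\mu(1-(-\theta)^\ell)$.

If $E$ has exactly one cycle, the kernel of the incidence matrix $P(-1)$ is spanned by the signed indicator of that cycle. Its entries sum to $\pm\ell\ne0$. Thus some maximal minor of $\tilde P$ does not vanish at $-1$, and by Cramer's rule this minor belongs to the ideal. In all cases, the generator of the ideal therefore divides $\theta(\theta-1)\pi_2$. This proves (c). $\square$

**Lemma A.3.** *In the models of Theorems 3.1 and 3.2, $R_n\asymp\omega_n$.*

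**Proof:** Take $P_X=Q_\delta$ and $N(-\Phi^{-1}(\alpha),1)$ errors. If $\|f\|\le n^{-1/2}$, the samples under $f$ and under $0$ have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$. Hence every estimator has risk at least $|f^0_{jk}(z)|/4$ under one of them, and $R_n\gtrsim\omega_n$.

For the converse, fix a functional $Lf=f^0_{jk}(z)$. The class $\mathcal F$ is compact, convex and symmetric. By scaling,

$$
|Lg|\lesssim\omega_n(1+\sqrt n\,\|g\|),\qquad g\in\mathcal F. \tag{A.10}
$$

The single-bump construction gives $\omega_n\gtrsim n^{-2/5}$. We may thus take $n$ large. We may also ignore events of probability $O(\exp(-n^{1/5}))$, because the final estimator is truncated to the bounded interval $L(\mathcal F)$.

Every subset of $\mathcal F$ has a sup-norm $s$-net with log-cardinality $O(s^{-1/2})$; see Theorem 2.7.1 of van der Vaart and Wellner (1996). Split the sample into three parts of nearly equal size.

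*First part.* Let $\tilde f$ minimize the empirical check loss over an $n^{-2/5}$-net of $\mathcal F$. The excess loss of $g$ over $f$ is bounded in absolute value by $|m_g-m_f|\lesssim1$. By Assumptions 3.1 and 3.3, its mean is $\asymp\|g-f\|^2$. Bernstein's inequality and a union bound show that, on the whole net, its empirical mean differs from its mean by at most half that mean plus $O(n^{-4/5})$. With Lemma A.1(b), $\Delta=f-\tilde f\in2\mathcal F$ therefore satisfies

$$
\|\Delta\|\lesssim n^{-2/5},\qquad|m_\Delta|\lesssim n^{-8/25}\ \text{ on the cone}.
$$

We condition on this part from now on.

*Second part.* Put $b=n^{-1/10}$ and $W=I(|Y-m_{\tilde f}(X)|\le b)/(2b)$. Then $\mathbb E(W|X)=p(0|X)+O(b)$. Let $\langle g,\bar g\rangle_n$ be the average of $Wm_gm_{\bar g}$ over the second part, and let $\langle g,\bar g\rangle=\mathbb E\{p(0|X)m_gm_{\bar g}\}$. We claim that, for any fixed $C\ge1$,

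$$
\|g\|^2\lesssim\langle g,g\rangle_n+n^{-1}\qquad\text{for all }g\in\mathcal F, \tag{A.11}
$$

$$
|\langle g,\Delta\rangle_n-\langle g,\Delta\rangle|\lesssim n^{-1}\qquad\text{for all }g\in\mathcal F\text{ with }\|g\|\le Cn^{-1/2}. \tag{A.12}
$$

By scaling, (A.11) follows if $\langle g,g\rangle_n\gtrsim n^{-1}$ whenever $\|g\|=n^{-1/2}$. In both claims we may therefore use $|m_g|\lesssim n^{-2/5}$, by Lemma A.1(b).

Fix $g$. In the first claim, the summands are non-negative, are $O(n^{-7/10})$ and have mean $\asymp n^{-1}$. Their average falls below half its mean with probability at most $\exp(-cn^{7/10})$.

In the second claim, the bias is $O(b\|g\|\|\Delta\|)=O(n^{-1})$. The summands are $O(n^{-1/2})$ and have variance $O(b^{-1}n^{-4/5}\|\Delta\|^2)=O(n^{-3/2})$. By Bernstein's inequality, a deviation larger than $n^{-1}$ has probability at most $2\exp(-cn^{1/2})$.

Take $n^{-4/5}$-nets of the two sets of functions. They have log-cardinality $O(n^{2/5})$. Passing to a net point changes each quantity by $O(b^{-1}n^{-4/5}n^{-8/25})=o(n^{-1})$. A union bound proves (A.11) and (A.12).

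Let $\hat g$ be a measurable maximizer of $Lg-(n\omega_n/2)\langle g,g\rangle_n$ over $\mathcal F$. The first-order condition is

$$
Lg-n\omega_n\langle\hat g,g\rangle_n\le L\hat g-n\omega_n\langle\hat g,\hat g\rangle_n,\qquad g\in\mathcal F. \tag{A.13}
$$

Taking $g=0$ and using (A.10) and (A.11), we obtain

$$
n\langle\hat g,\hat g\rangle_n\lesssim1+(n\langle\hat g,\hat g\rangle_n)^{1/2}.
$$

Hence $\|\hat g\|\lesssim n^{-1/2}$ and $L\hat g\lesssim\omega_n$. Taking $g=\pm\Delta/2$ in (A.13) and using (A.12) now gives

$$
|L\Delta-n\omega_n\langle\hat g,\Delta\rangle|\lesssim\omega_n. \tag{A.14}
$$

*Third part.* With the average taken over the third part, define

$$
T=L\tilde f+n\omega_n\operatorname{ave}\big[m_{\hat g}(X^i)\{\alpha-I(Y^i\le m_{\tilde f}(X^i))\}\big].
$$

Given $X^i$ and the first two parts, the expression in braces has mean $p(0|X^i)m_\Delta(X^i)+O(m_\Delta(X^i)^2)$. Also, $\mathbb E(|m_{\hat g}|m_\Delta^2)\lesssim n^{-6/5}$. By (A.14), the conditional mean of $T$ is $Lf+O(\omega_n)$. Its conditional variance is $O(n\omega_n^2\|\hat g\|^2)=O(\omega_n^2)$. After truncation to $L(\mathcal F)$, we have $\mathbb E|T-Lf|\lesssim\omega_n$, uniformly in $(j,k)$, in $z\in J$ and over all distributions that satisfy Assumptions 3.1–3.3. $\square$
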